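# ChangeCast: Tight Competitive Bounds for Online Localized Change Detection on a Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector watches sensors on a graph and declares change events, each affecting a connected set of nodes. How much does it lose by committing to these events online? We answer this in two models. In both, an event on a set $S$ costs $\lambda+|S|$, and the benchmark is the best offline solution for the whole stream.

Our contributions are: **1) Algorithm:** for least-squares segmentation of $T$ ticks, ChangeCast makes one prize-collecting Steiner tree computation per tick and is $O(\min\{\lambda,\log T/\log\log T\})$-competitive on every graph. **2) Optimality:** over worst-case graphs this order is best possible, even with randomization and $\sqrt T$ ticks of lookahead. **3) Known Changes:** if changes are observed exactly, and each must be reported within one of $D$ permitted lags, the optimal ratio over all graphs and all $\lambda$ is $\Theta(D)$. **4) Planar Networks:** in this second model, the ratio is $\Omega(\sqrt{\log n/\log\log n})$ on some $n$-node planar graphs. Consequently, neither online Steiner tree with deadlines nor online service with deadlines has a constant-competitive algorithm, even with randomization and deadlines known on arrival.

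**KEYWORDS:** Change Detection, Graph, Competitive Analysis, Steiner Tree, Deadlines

## 1 INTRODUCTION

Can an online detector explain a sensor stream almost as concisely as an analyst who has seen all of it? For one sensor it can, up to a constant factor: it starts a new segment whenever the accumulated error exceeds the price of doing so. On a road network or power grid, however, one event can explain changes at many adjacent sensors. The detector must decide which sensors to include now and which to leave for an event that may never come.

Hooi et al. [10] proposed ChangeDAR for this setting. It scores a connected region at each tick by description length, then selects among these candidates. Each stage has an approximation guarantee, but neither guarantee compares the output with the best explanation of the stream. We study that comparison.

**Informal Problem 1 (The Cost of Detecting Online).**

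- **Given** a fixed graph, streaming sensor values, and a bounded view of the future,
- **Find** connected change events whose total cost is as close as possible to the offline optimum.

There are two obstacles. The first is that the detector does not know which sensors will change. We determine its cost up to constants. The second remains even when every change is announced together with a reporting deadline, and no solution may report a change before it occurs. This model is an instance of online Steiner tree with deadlines. To the best of our knowledge, it was open whether that problem, or the related online service problem [2], admits a constant ratio.

We prove the following.

1. **Algorithm:** ChangeCast is $O(\min\{\lambda,\log T/\log\log T\})$-competitive for least-squares segmentation, on any graph and any data (Theorem 5.1).
2. **Optimality:** A matching lower bound holds on stars, for randomized algorithms with lookahead at most $\sqrt T$ (Theorem 5.2).
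3. **Known Changes:** With $D$ reporting lags, treating each lag separately is optimal up to a constant over worst-case graphs. The lower bound holds with $\lambda=2^D$ (Theorem 6.2).
4. **Planar Networks:** Reporting has ratio $\Omega(\sqrt{\log n/\log\log n})$ on some graphs of treewidth two (Theorem 6.1). So do online Steiner tree and online service with deadlines (Corollary 6.3).

## 2 RELATED WORK

**Multivariate Change Detection.** Penalized segmentation [14], the group fused lasso [5], and methods in which a subset of the series changes [16] are offline and do not use a graph. ChangeDAR [10] is online and localized. We take its description-length viewpoint and its use of prize-collecting Steiner trees.

**Inventory Routing.** Buying Steiner trees over time is well studied offline [6, 15]. Nagarajan and Shi [15] obtain an $O(\log T/\log\log T)$ approximation for polynomial holding costs by trading the number of time scales against holding cost. We use the same trade-off online, with costs generated by arbitrary unseen data. Acting once accumulated loss pays for a service is a standard online principle; see, e.g., [13].

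**Network Design with Deadlines.** Ratios of $O(\log n)$ are known for online Steiner tree [3] and online service [18], with deadlines or delay. Superconstant lower bounds are known for set cover and for node-weighted and directed Steiner tree [1, 3, 17], and when future delays are hidden (see [8]). For undirected edge costs and known deadlines, we know only of constant lower bounds, such as those in [4].

Our constructions borrow three ideas: the recursive choice between paying early and waiting [1], diamond graphs [11], and randomly shrinking sets of options [12]. Table 1 compares the results.

**Table 1: Competitive ratios over worst-case graphs.**

| Problem | Earlier work | This paper |
|---|---|---|
| Segmentation, lookahead $\le\sqrt T$ | Per-stage guarantees [10] | $\Theta(\min\{\lambda,\log T/\log\log T\})$ |
| Reporting with $D$ lags | $O(D)$ by batching | $\Theta(D)$ |
| Steiner tree or service with deadlines | $\Omega(1)$ and $O(\log n)$ [3, 18] | $\Omega(\sqrt{\log n/\log\log n})$ |

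## 3 BACKGROUND

### 3.1 Prize-Collecting Steiner Tree (PCST)

Let $G=(V,E)$ have unit edge costs. Form $G^+$ by adding a root, joined to every node at cost $\lambda+1$. Deleting the root from a rooted tree leaves disjoint connected sets $S$, and the tree costs $\sum_S(\lambda+|S|)$. Write $p(B)=\sum_{v\in B}p_v$.

Given prizes $p_v\ge0$, the polynomial-time algorithm of Goemans and Williamson [9] returns a rooted tree $F$ spanning a set $U\subseteq V$. It also produces numbers $z_C\ge0$ for nonempty $C\subseteq V$ with the following properties (see [7] for this form of (iii)).

- (i) For each edge, the sum of $z_C$ over sets containing exactly one of its ends is at most its cost.
- (ii) $\sum_{C\subseteq B}z_C\le p(B)$ for all $B\subseteq V$, with equality on each part of some partition of $V\setminus U$.
- (iii) $\mathrm{cost}(F)+2p(V\setminus U)\le2\sum_Cz_C$.

**Lemma 1.** *There are numbers $0\le y_v\le p_v$ such that (a) $y_v=p_v$ for $v\notin U$; (b) $y(S)\le\lambda+|S|$ for every connected $S$; and (c) $\mathrm{cost}(F)\le2y(U)$.*

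*Proof.* By (ii) and the fractional form of Hall's theorem, each $z_C$ can be distributed over the nodes of $C$ so that node $v$ receives a total $y_v\le p_v$. The equalities in (ii) give (a). Every set $C$ meeting $S$ is crossed by any rooted tree spanning $S$, so (i) gives (b). Finally, (iii) and (a) give (c). □

### 3.2 Squared Error

For a series $x$ and an interval $I$, let $\bar x(I)$ be its mean on $I$, and let $\mathrm{SSE}_x(I)=\sum_{t\in I}(x(t)-\bar x(I))^2$. If $B$ immediately follows $P$, then

$$\mathrm{SSE}_x(P\cup B)=\mathrm{SSE}_x(P)+\mathrm{SSE}_x(B)+h(|P|,|B|)\,(\bar x(B)-\bar x(P))^2,\tag{1}$$

where $h(a,b)=ab/(a+b)$. The function $h$ is symmetric, increasing, and at most $a$. Also, $h(a,b)\ge a/2$ when $b\ge a$, and $h(a,cb)\le c\,h(a,b)$ when $c\ge1$.

## 4 PROBLEM

### 4.1 Problem Setting

**Table 2: Symbols and definitions.**

| Symbol | Interpretation |
|---|---|
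| $G$, $n$ | Undirected graph, number of nodes |
| $X_v(t)$ | Value of sensor $v$ at tick $t\le T$ |
| $\lambda$ | Fixed cost of an event, a positive integer |
| $w$ | Lookahead, in ticks |
| $D$ | Number of distinct reporting lags |

An **event** is a pair $(t,S)$ with $S$ nonempty and connected. It costs $\lambda+|S|$: the fixed charge describes its time and place, and each affected sensor costs one unit. Several events may share a tick. Edge sensors can be represented by subdividing edges, as in [10].

For segmentation, the event $(t,S)$, with $t\ge2$, **cuts** every $v\in S$, starting a new segment at $t$. For a collection $\mathcal E$ of events, $\mathrm{Model}(\mathcal E)$ is their total cost. $\mathrm{Data}(\mathcal E)$ is the total SSE of all segments of all sensors.

**Problem 1 (Online Change Segmentation).**

- **Given** $G$, $\lambda$, $T$, and the sensor values through tick $t+w$,
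- **Output** irrevocably the events at tick $t$, to minimize $\mathrm{Model}+\mathrm{Data}$.

This uses the constant-mean model of [10], with two differences. We measure the description length of the entire stream, rather than savings within windows. We also charge $\lambda$ per event, since otherwise the problem separates across sensors.

Our second problem removes estimation. A **change** $(v,a,\ell)$ occurs at node $v$ and tick $a$, and has permitted **lag** $\ell$. Different lags express that some changes are more urgent than others.

**Problem 2 (Online Change Reporting).**

- **Given** $G$, $\lambda$, and all changes arriving through tick $t+w$, with their lags,
- **Output** irrevocably the events at tick $t$, to minimize $\mathrm{Model}$. Each change $(v,a,\ell)$ must be *served* by an event $(t,S)$ with $v\in S$ and $a\le t\le a+\ell$.

An algorithm is $\alpha$-**competitive** if its cost satisfies $\mathbb E[\mathrm{ALG}]\le\alpha\cdot\mathrm{OPT}$ on every input, where OPT is the offline optimum. Each of our lower bounds gives a random input, bounds OPT for every outcome, and bounds the expected cost of every deterministic algorithm. It therefore also covers randomized algorithms, regardless of running time.

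## 5 CHANGE SEGMENTATION: CHANGECAST

### 5.1 Optimization Objective

At each tick we solve a PCST instance whose prizes *extrapolate* recent deviations. As a result, the cost caused by a jump can be read off at a few fixed ticks after it.

Fix an integer $\rho\ge2$. A **block** of level $i\ge0$ is an interval $\{(k-1)\rho^i+1,\dots,k\rho^i\}$ with $k\ge1$. Blocks of $L=1+\lfloor\log_\rho T\rfloor$ levels fit in $[1,T]$.

Suppose a sensor's current segment began at tick $a$. For an interval $B$ starting after $a$, let $P=[a,\min B-1]$ and define

$$\Delta_x(B)=h(|P|,|B|)\,(\bar x(B)-\bar x(P))^2,\qquad g_x(B)=h(|P|,2\rho|B|)\,(\bar x(B)-\bar x(P))^2.$$

By (1), $\Delta_x(B)$ is the error saved by cutting between $P$ and $B$. The quantity $g_x(B)$ is the saving if the mean of $B$ lasted $2\rho$ times as long.

**Definition 1 (Prize).** *The prize of a sensor with values $x$ at tick $t>a$ is*

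$$p_x(t)=\max\Big\{\mathrm{SSE}_x([a,t]),\ \max_{\text{blocks }B\subseteq(a,t]}g_x(B)\Big\}.\tag{2}$$

Each of SSE, $\Delta$ and $g$ is a nonnegative quadratic form $q$ in $x$, so $q(x\pm x')\le2q(x)+2q(x')$. Moreover, for disjoint intervals $B_j\subseteq(a,t]$,

$$g_x(B_j)\le2\rho\,\Delta_x(B_j),\qquad \sum_j\Delta_x(B_j)\le\mathrm{SSE}_x([a,t])\le\sum_{\tau=a}^tx(\tau)^2.\tag{3}$$

Indeed, by (1), $\Delta_x(B_j)$ is at most the increase of $\mathrm{SSE}_x([a,\cdot\,])$ across $B_j$.

### 5.2 Optimization Approach

**Algorithm 1: ChangeCast**

```
Input : graph G, event cost λ, base ρ, sensor stream X
Output: events at each tick
1  start a segment at tick 1 for every sensor
2  for t = 2, ..., T do
3      read X(t) and update each sensor's prize by (2)
4      run Goemans–Williamson on G+ with these prizes
5      for each component S of the tree minus its root do
6          output (t, S) and start a new segment at t for all v in S
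```

The algorithm uses no lookahead. Each sensor stores $O(L)$ numbers: its segment start, running sums, its largest block score, and one prefix sum per level. Apart from the PCST call, a tick takes amortized $O(n)$ arithmetic operations.

### 5.3 Theoretical Results

Let $y_v(t)$ be the numbers from Lemma 1 at tick $t$. The **checkpoints** $C(s)$ of a tick $s$ are, for each level, the last ticks of the block containing $s$ and of the next block. We discard those exceeding $T$, so $|C(s)|\le2L$.

**Lemma 2.** *Suppose the prize of $v$ at tick $t$ is computed for a segment that began at $a<t$. Let $f$ be piecewise constant on $[a,t]$, with new pieces starting at $s_1<\dots<s_k$ in $(a,t]$. Put $R=\sum_{\tau=a}^t(X_v(\tau)-f(\tau))^2$. Then*

$$y_v(t)\le16\sum_{j=1}^k\sum_{\tau\in C(s_j)}y_v(\tau)+36\rho R.\tag{4}$$

*Proof.* Write $X=X_v$ and $r=X-f$. If $t$ is a checkpoint of some $s_j$, then (4) is immediate, so assume it is not. Every such checkpoint $\tau\le t$ then lies in $(a,t)$. Since $v$ was not cut there, $y_v(\tau)=p_X(\tau)$. As $y_v(t)\le p_X(t)$, it suffices to bound $p_X(t)$.

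If the maximum in (2) is attained by a block containing some $s_j$, then that block's last tick $\tau$ is in $C(s_j)$. In this case $p_X(t)\le p_X(\tau)$, and we are done. Otherwise $p_X(t)=q(X)$, where $q$ is either the SSE on $[a,t]$ or the score $g$ of a block containing no $s_j$.

**Bounding the prize by jumps.** Put $s_{k+1}=t+1$ and

$$I_j=[s_j,s_{j+1}),\qquad m_j=s_j-a,\qquad \delta_j=f(s_j)-\bar f([a,s_j)).$$

Let $B_j$ be the first of the longest blocks contained in $I_j$. Then $|I_j|<2\rho|B_j|$, and the last tick $\tau_j$ of $B_j$ belongs to $C(s_j)$. Define $u_j=h(m_j,2\rho|B_j|)\,\delta_j^2$. By (1),

$$\mathrm{SSE}_f([a,t])=\sum_jh(m_j,|I_j|)\,\delta_j^2\le\sum_ju_j.$$

A block within the initial piece has $g_f=0$. A block $B\subseteq I_j$ starting $e$ ticks after $s_j$ has

$$g_f(B)=h(m_j+e,2\rho|B|)\Big(\frac{m_j}{m_j+e}\Big)^2\delta_j^2\le u_j.\tag{5}$$

Hence $q(f)\le\sum_ju_j$. Since $q(r)\le2\rho R$ by (3),

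$$p_X(t)\le2\sum_ju_j+4\rho R.\tag{6}$$

**Bounding jumps by checkpoints.** Let $B_j$ start $e$ ticks after $s_j$. We choose a quadratic form $q_j$ in two cases.

- If $e\le m_j$, set $q_j(x)=g_x(B_j)$. The equality in (5) gives $q_j(f)\ge u_j/4$.
- If $e>m_j$, set $q_j(x)=\Delta_x([s_j,\tau_j])$. Then $q_j(f)\ge m_j\delta_j^2/2\ge u_j/2$.

In both cases $q_j(X)\le p_X(\tau_j)=y_v(\tau_j)$. The intervals used are disjoint, so (3) gives $\sum_jq_j(r)\le2\rho R$. Therefore

$$\sum_ju_j\le4\sum_jq_j(X-r)\le8\sum_jy_v(\tau_j)+16\rho R.$$

Substituting into (6) proves (4). □

**Theorem 5.1.** *For every graph, every stream, and every collection $\mathcal E$ of events, ChangeCast satisfies*

$$\mathrm{ALG}\le\min\{96L,\,3(\lambda+1)\}\cdot\mathrm{Model}(\mathcal E)+180\rho\cdot\mathrm{Data}(\mathcal E).$$

*With a suitable $\rho$, it is $O(\min\{\lambda,\log T/\log\log T\})$-competitive.*

*Proof.* Consider a segment $[a,b]$ that the algorithm produces for $v$. If $b=a$, its error is zero. Otherwise $v$ was not cut at $b$, so its error is at most $y_v(b)$. By Lemma 1(c), all events are paid for by charging $2y_v(b+1)$ to each segment with $b<T$.

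Apply Lemma 2 to each of these charges, with $f$ the least-squares fit under $\mathcal E$. A cut of $v$ in $\mathcal E$ lies in at most one interval $(a,b]$ and one interval $(a,b+1]$. A tick lies in one interval $[a,b]$ and at most two intervals $[a,b+1]$. Thus

$$\mathrm{ALG}\le3\cdot16\sum_{(s,S)\in\mathcal E}\ \sum_{\tau\in C(s)}\ \sum_{v\in S}y_v(\tau)+5\cdot36\rho\cdot\mathrm{Data}(\mathcal E).$$

By Lemma 1(b), the innermost sum is at most $\lambda+|S|$. This gives the coefficient $96L$.

Lemma 1(b) also gives $y_v(t)\le\lambda+1$. Using this when $k\ge1$ and (4) when $k=0$, we get $y_v(t)\le(\lambda+1)k+36\rho R$. The same summation gives the coefficient $3(\lambda+1)$.

Finally, $\rho=2$ gives ratio $O(\lambda)$, and $\rho=\max\{2,\lceil\sqrt{\log T}\rceil\}$ gives ratio $O(\log T/\log\log T)$. □

**Theorem 5.2.** *Let $k$ be an integer with $2\le k\le\lambda$ and $T>2(w+1)k^{k+1}$. On a star with $k\lambda$ leaves, every algorithm for Problem 1 has ratio at least $k/20$. Hence, for $w\le\sqrt T$, the optimal ratio over all graphs is $\Theta(\min\{\lambda,\log T/\log\log T\})$.*

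*Proof.* Put $t_j=(w+1)k^j$ and $s=t_{k+1}+1$. Split the leaves into $k$ groups of size $\lambda$, and choose $v_j$ independently and uniformly from group $j$. Sensor $v_j$ jumps from $0$ to $\delta_j=\sqrt{\lambda/(kt_j)}$ at tick $s+t_j$ and stays there. All other values are zero.

One event at tick $s$, containing the center and all $v_j$, gives

$$\mathrm{OPT}\le\lambda+k+1+\sum_jt_j\delta_j^2\le4\lambda.$$

For an online algorithm and each $j$, at least one of the following occurs.

1. *It cuts $v_j$ before tick $s+t_j-w$.* Its decisions before that tick are independent of $v_j$. So its expected per-node cost in group $j$ is at least $\lambda$ times the probability of this case.
2. *It declares an event in $[s+t_j-w,\ s+t_{j+1}-w)$.* It then pays the fixed charge $\lambda$.
3. *It does not cut $v_j$ before tick $s+t_{j+1}-w$.* The first segment of $v_j$ then has at least $t_{j+1}$ zeros and at least $t_{j+1}-t_j-w\ge t_{j+1}/4$ values $\delta_j$. By (1), its error is at least $t_{j+1}\delta_j^2/5=\lambda/5$.

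These charges are disjoint across cases and across $j$, so $\mathbb E[\mathrm{ALG}]\ge k\lambda/5$. Taking the largest admissible $k$ and using Theorem 5.1 gives the last claim. □

## 6 CHANGE REPORTING: LOWER BOUNDS

The offline solution in Theorem 5.2 cuts sensors before they change. Problem 2 forbids this advantage, so its lower bounds must use the graph.

We may assume $w=0$. To handle lookahead $w$, multiply all arrival ticks and lags by $w+1$. An event at tick $t$ of the stretched input can be made at tick $\lceil t/(w+1)\rceil$ of the original. It serves every change it served before, and depends only on arrivals known by then.

Both constructions below produce multigraphs $G_d$ with edge sets $E_d$, and random inputs $\mathcal I_d$ of fixed duration $T_d$. Initially $G_0$ is one edge, and $\mathcal I_0$ is one tick with no changes. Changes introduced at stage $d$ have **level** $d$. Every deadline falls within the input that introduced it. We maintain the following invariant.

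> **(★)** For every outcome, $\mathcal I_d$ can be served by walks of $2^d$ edges, each scheduled at one tick, which together use every edge of $G_d$ exactly once.

Thus one offline walk helps with all levels. We will prevent online events from doing so cheaply.

### 6.1 Planar Construction

Fix $K\ge2$, and let $D=K^2$ and $\lambda=K2^D$. Obtain $G_d$ by placing a new midpoint on every edge of $G_{d-1}$ and giving both halves multiplicity $K$.

The input $\mathcal I_d$ has $K$ **steps**, each running an independent copy of $\mathcal I_{d-1}$ on the old nodes. Choose $J$ uniformly from $\{1,\dots,K\}$. At the first tick of each step $j\le J$, a change with lag $\ell_d=KT_{d-1}$ arrives at every new midpoint. After step $J$, insert $\ell_d$ **idle** ticks. By the end of these ticks, all of those deadlines have been reached.

For (★), use the inductive walks in each step $j$, routed along the $j$th parallel edges. The walks of step $J$ visit every new midpoint, after its last change arrives and by its first deadline.

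Finally, replace each edge of $G_D$ by a path of $K$ edges. Attach a **pendant** path of $2^{D-d}$ new nodes to each level-$d$ midpoint, and move that midpoint's changes to the pendant's **tip**. The result is a series-parallel graph with pendant paths. It is planar, has treewidth two, and has $K^{O(K^2)}$ nodes.

### 6.2 General Construction

Fix $D\ge1$, let $\lambda=2^D$, and use $2D$ **colors**. For a nonempty set $A$ of colors, a **gadget of type $A$** consists of:

- a copy of the nodes of $G_{d-1}$, called its old nodes;
- for each edge $e=uv$ of $G_{d-1}$ and each $c\in A$, a midpoint $(e,c)$ adjacent to $u$ and $v$.

Consider the bipartite graph joining each type $A$ to the pairs $(e,c)$ with $c\in A$. Every finite graph has finite lifts (covering graphs) of arbitrarily large girth, by residual finiteness of free groups. Take an $N$-fold lift of girth greater than $\lambda+1$.

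Build $G_d$ with one gadget for each lifted type and one shared midpoint for each lifted pair, following the incidences of the lift. There are $N$ gadgets of each type, and distinct gadgets share only midpoints. Each midpoint of color $c$ lies in exactly one gadget of every type containing $c$. Give the edges in a gadget of type $A$ multiplicity

$$Q\,(2D-|A|)!\,(|A|-1)!,\tag{7}$$

where $Q$ is chosen below. Multiplicities determine the next stage of the construction, but do not affect event costs.

The input $\mathcal I_d$ consists of **rounds**, each governed by a permutation $\pi$ of the colors. A round has $2D$ **steps**. In step $j$, let $A_j=\{\pi(j),\dots,\pi(2D)\}$.

1. At the step's first tick, a change with lag $\ell_d=2DNT_{d-1}$ arrives at every midpoint with color in $A_j$.
2. Independent copies of $\mathcal I_{d-1}$ run, one after another, on the old nodes of the $N$ gadgets of type $A_j$.

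The round ends with $\ell_d$ idle ticks, which contain all its level-$d$ deadlines. The changes of color $\pi(j)$ arriving in step $j$ are called **final**.

Draw the permutations independently and uniformly until one has appeared $Q$ times. Call these rounds **random**. Then add rounds until every permutation has appeared exactly $Q$ times. By the law of large numbers, we can choose $Q$ so that, in expectation, at least half of all rounds are random.

For (★), route the inductive walks of step $j$ through the midpoints of color $\pi(j)$. They visit every midpoint of that color, and serve all its changes from this round. Expression (7) counts the steps with $A_j=A$ and $\pi(j)=c$, so every parallel edge can be used exactly once.

### 6.3 Theoretical Results

**Theorem 6.1.** *On the planar graph of Section 6.1, every algorithm for Problem 2 has ratio at least $K/28=\Omega(\sqrt{\log n/\log\log n})$, for any fixed lookahead.*

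*Proof.* **Offline cost.** There are $K^{D-d}$ copies of $\mathcal I_d$ and $(2K)^{d-1}$ level-$d$ pendants. Buying each such pendant once per copy costs

$$Z=K^{D-d}(2K)^{d-1}2^{D-d}=(2K)^{D-1}.$$

Note that $DZ=\lambda K^D/2$. The $K^D$ walks from (★) each have $\lambda$ edges after subdivision. Adding the pendants during step $J$ of each copy gives

$$\mathrm{OPT}\le K^D(2\lambda+1)+DZ\le7DZ.$$

**Online cost.** We keep two accounts, each with total at most ALG.

The first receives $2^{D-d}$ whenever an event contains a level-$d$ tip. An event confined to one pendant earns at most $\lambda$. Any other event contains the entire pendant of each of its tips, so it earns at most $|S|$.

The second receives $K2^{D-d}$ whenever an event in a level-$d$ idle period contains a level-$d$ tip. All idle periods are disjoint. The *region* of such a tip consists of all nodes created from its edge of $G_{d-1}$, including pendants but excluding that edge's ends. Regions of one level are disjoint. An event confined to one region earns at most $\lambda$. Any other event has at least $K2^{D-d}$ nodes in the region of each level-$d$ tip it contains, so it earns at most $|S|$.

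Fix a copy of $\mathcal I_d$, a level-$d$ tip and a step $j$, and condition on $J\ge j$. The algorithm's decisions through step $j$ do not depend on whether $J=j$. If it visits the tip during this step, the first account receives $2^{D-d}$. Otherwise $J=j$ with probability at least $1/K$. In that case it must visit the tip during the idle period, and the second account receives $K2^{D-d}$.

The expected credit is therefore at least $2^{D-d}\Pr(J\ge j)$. Summing, and using $\mathbb E[J]\ge K/2$, gives $2\,\mathbb E[\mathrm{ALG}]\ge DZK/2$. □

We now turn to Section 6.2. At any tick, the running inputs form a nested chain $\mathcal I_D,\mathcal I_{D-1},\dots$, ending at an idle input or at level zero. Each runs on a **current** copy of the nodes of $G_d$.

Give the level-$d$ midpoints of this copy **weight** $2^{D-d}$. Call such a midpoint **retired** if its color is outside the current $A_j$, or if level $d$ is idle. The next lemma shows that an event must pay separately for retired midpoints of different levels.

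**Lemma 3.** *For any event $(t,S)$:*

- *(a) its retired midpoints, over all levels together, have total weight at most $4(\lambda+|S|)$;*
- *(b) its current midpoints of any one level have total weight at most $4(\lambda+|S|)$.*

*Proof.* First suppose $|S|\le\lambda$. Let $S_d$ be the nodes of $S$ in the current copy of $G_d$, or the empty set if there is no such copy. Let $k_d$ count the retired level-$d$ midpoints in $S_d$. We show by downward induction that each nonempty $S_d$ is connected in $G_d$, and that

$$|S_d|\ge k_d+2|S_{d-1}|-1.\tag{8}$$

There is nothing to prove if $S_{d-1}$ is empty. Otherwise, let $H$ be the current gadget of $G_d$. Suppose a simple path in $S_d$ left $H$ and returned to it. Some part of it would join two distinct midpoints of $H$ through nodes outside $H$. Mapping each old node to its gadget would then give a cycle through $H$ in the lift, of length at most $\lambda+1$. This contradicts the girth.

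Thus $S_d\cap H$ is connected in $H$, and its old nodes $S_{d-1}$ are connected in $G_{d-1}$. Each midpoint has only two neighbors in $H$, so $S_d$ contains at least $|S_{d-1}|-1$ midpoints of $H$. Retired midpoints lie outside $H$, which proves (8).

Multiply (8) by $2^{D-d}$ and sum over $d>e$. For every $0\le e\le D$ this gives

$$\sum_{d>e}2^{D-d}k_d+2^{D-e}|S_e|\le|S|+\lambda\le2\lambda.$$

Hence the weights in (a) and (b) are each at most $2\lambda$.

For general $S$, split a tour of a spanning tree into at most $2|S|/\lambda+1$ connected pieces, each with at most $\lambda$ nodes. Summing over the pieces gives $4|S|+2\lambda$. □

**Theorem 6.2.** *With $D$ distinct lags, Problem 2 has a polynomial-time $4D$-competitive algorithm. On the graph of Section 6.2, with $\lambda=2^D$, every algorithm has ratio at least $D/192$ on inputs with $D$ distinct lags, for any fixed lookahead.*

*Proof.* **Upper bound.** For each lag $\ell$, at every multiple of $\ell+1$, serve the changes of that lag that arrived since the previous multiple. Use a 2-approximate Steiner tree in $G^+$. The batch costs at most twice the total cost of the optimal events that serve its changes. Each optimal event serves at most two batches of each lag, so the ratio is at most $4D$.

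**Offline cost.** By (★), there are $|E_D|/\lambda$ walks, each costing at most $2\lambda+1$. Hence $\mathrm{OPT}\le3|E_D|$.

**Online cost.** Give each final change the weight of its midpoint. One copy of $\mathcal I_d$ has $|E_d|/2$ final changes of level $d$, divided equally among its steps. There are $|E_D|/(2^{D-d}|E_d|)$ such copies. So the final changes of each level have total weight $|E_D|/2$.

Count only the final changes from steps $j\le D$ of random rounds. Their expected total weight, over all levels, is at least $D|E_D|/8$. Each is served either during its own step or later in its round.

A final change served after its step is at a retired midpoint. Each midpoint has only one final change per round. By Lemma 3(a), these changes have total weight at most $4\,\mathrm{ALG}$.

Now consider step $j\le D$ of a random round. Given everything that has arrived by the end of this step, $\pi(j)$ is uniform on $A_j$, and $|A_j|>D$. So each midpoint of this level visited during the step has color $\pi(j)$ with probability at most $1/D$. By Lemma 3(b), the counted changes served during their own steps have expected weight at most $4\,\mathbb E[\mathrm{ALG}]/D$ per level.

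Adding the two cases gives $D|E_D|/8\le8\,\mathbb E[\mathrm{ALG}]$. The ratio is therefore at least $D/192$. □

These bounds transfer to two standard problems. In *online Steiner tree with deadlines* [3], pending requests are served by buying a tree that joins them to a root. In *online service with deadlines* [2, 18], one server visits the requests and pays for its movement. In both, deadlines are known on arrival.

**Corollary 6.3.** *Every randomized algorithm for either problem has ratio $\Omega(\sqrt{\log n/\log\log n})$ on some $n$-node planar graphs of treewidth two. It also has ratio $\Omega(\log\Phi)$ on some metrics whose largest distance is at most $\Phi$ times the smallest. The same bounds hold for general delay functions, which include deadlines.*

*Proof.* Problem 2 is Steiner tree with deadlines on $G^+$. An action between ticks can be postponed to the next tick. Distances in $G^+$ lie in $[1,2\lambda+2]$, so Theorem 6.2 gives the second bound.

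For the first bound, root the planar graph itself at an end of $G_0$. All offline walks contain this root, and it lies outside every region and pendant. Each account in Theorem 6.1 is therefore bounded by the number of tree edges bought, and that proof applies unchanged.

For online service, start the server at the root and add a request there, due immediately, at every half-integer time. The movement between consecutive such times is a closed walk, which yields a rooted tree for the intervening tick. Conversely, the offline server can traverse each offline tree at twice its cost. □

Repeating the inputs independently over time shows that an additive constant in the definition of competitiveness does not affect the bounds of this section.

## 7 CONCLUSION

We compared online localized change detection with the best explanation of the whole stream.

1. **Algorithm:** One PCST call per tick, with extrapolated prizes, gives ratio $O(\min\{\lambda,\log T/\log\log T\})$ for segmentation.
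2. **Optimality:** This is tight over worst-case graphs for lookahead up to $\sqrt T$.
3. **Known Changes:** Reporting with $D$ lags has optimal worst-case ratio $\Theta(D)$.
4. **Planar Networks:** Constant ratios are impossible on planar graphs for reporting, and for Steiner tree and service with deadlines.

The dependence on $n$ is not settled. The graphs of Theorem 6.2 are very large, and a gap remains between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. Both reporting constructions use cycles, so they give no bound for trees, the case known as multi-level aggregation [4].
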